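\documentclass[aps,prl,onecolumn,10pt,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\sw}{\mathsf{S}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{The Scrooge ensemble under noise at any positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scrooge-random states fluctuate around a background density matrix. McGinley and Schuster showed that weak noise removes these fluctuations if a worst-case post-measurement entropy of the background is extensive. We ask which backgrounds protect their fluctuations, and whether a thermal state can. For backgrounds of diverging min-entropy, we prove that the low moments retain their fluctuations in trace norm exactly when the noise can be corrected on the background with non-vanishing entanglement fidelity. We then consider Gibbs states of few-body Hamiltonians with bounded interaction strength per site, in any geometry and at any fixed positive temperature. Under depolarizing noise or erasure, this fidelity decays exponentially in the number of affected sites, and so do the fluctuations of output distributions in total variation. No entropy hypothesis is needed. In fact, the hypothesis can fail. We construct a two-dimensional Hamiltonian for which, at small constant temperature $T$, a rare measurement outcome on an $\mathcal{O}(T)$ fraction of the sites leaves all other sites in an almost pure state.
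\end{abstract}

\maketitle

A chaotic quantum system in a pure state looks thermal to simple probes, but it carries more structure than its thermal density matrix. Its measurement probabilities fluctuate strongly around their thermal values, and two copies of it interfere perfectly. The statistical theory of this extra structure is the Scrooge ensemble~\cite{jrw,gltz}, which describes late-time and post-measurement states in the presence of conservation laws~\cite{mark,mok}. How quickly noise destroys the fluctuations matters in practice, because they are used to benchmark quantum simulators~\cite{bench}.

McGinley and Schuster~\cite{ms} proposed that the fluctuations are extremely fragile. Canonical typicality~\cite{ttv} concerns what remains after most of a system is discarded. They found instead that discarding a small region $B$, or adding very weak noise, can already collapse the ensemble onto its mean $\rho$. Their bounds are controlled by $S^*_\infty(B)$, the least min-entropy that any measurement outcome on the other sites can leave in $B$, and by a still smaller quantity $\hat S_\infty$. They expect both to be proportional to $|B|$ in typical states of finite entropy density, and their conclusions for many-body systems rest on this expectation.

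This raises a converse question. What property of $\rho$ would \emph{protect} the fluctuations, and can a thermal state have it? Existing tools point towards fragility in perturbative regimes. At high temperature, subsystem purities are exponentially small~\cite{pc} and on-site measurement outcomes follow a classical Gibbs distribution~\cite{dmns}. The latter also holds at low temperature for weak perturbations of gapped product states, measured in suitable bases~\cite{dmns}. These methods do not reach general low-temperature phases, and they do not treat entangled measurements.

In this work, we answer both parts of the question. We have three main results.

First, we identify the protecting property as quantum error correction (Theorem~\ref{thm:qec}). For every $\rho$ and every noise channel, the surviving fluctuations are bounded above and below in terms of the fidelity with which the noise can be undone on a purification of $\rho$.

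Second, we prove that Gibbs states of few-body Hamiltonians with bounded local strength give no such protection against depolarizing noise or erasure, at any positive temperature (Theorem~\ref{thm:thermal}). The same theorem shows that the post-measurement entropy is extensive for all but exponentially unlikely outcomes. For these states, the collapse proposed in Ref.~\cite{ms} therefore holds unconditionally in additive error. Their quantized conditional mutual information of $0.61$ bits, derived for product backgrounds, becomes a universal excess over the thermal value.

Finally, we show that the unlikely outcomes are a real obstruction (Theorem~\ref{thm:counter}). For a specially built two-dimensional Hamiltonian at constant temperature, $S^*_\infty(B)$ is only $\mathcal O(\log n)$ for \emph{every} region containing at most $99\%$ of the $n$ sites. In this model the collapse fails in relative error.

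\emph{Background.}---We consider $n$ sites of dimension $q\ge2$. Logarithms are natural, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\alpha$ is the Schatten norm, and $\psi$ abbreviates $\proj\psi$. The Scrooge ensemble $\Sc_\rho$ is obtained by drawing a centered complex Gaussian vector $\ket g$ with covariance $\rho$, weighting it by $\braket{g|g}$, and normalizing it. Its moments are $\chi^{(k)}=\E_{\psi\sim\Sc_\rho}\psi^{\otimes k}$, and $\chi^{(1)}=\rho$.

Let $B$ be a set of sites with complement $A$. A measurement (POVM) $\{M_y\}$ on $A$ gives outcome $y$ with probability $p_y$ and leaves $B$ in the state $\rho^B_y$, where $p_y\rho_y^B=\tr_A[M_y\rho]$. The entropy of Ref.~\cite{ms} is
\begin{equation}
S^*_\infty(B)=\min_{y}\big(-\log\|\rho^B_y\|\big),
\end{equation}
with the minimum over all rank-one $M_y$ of nonzero probability. We write $\D^B_\gamma$ for the channel that replaces each site of $B$, independently with probability $\gamma$, by the maximally mixed state. The case $\gamma=1$ is equivalent to tracing out $B$.

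\emph{Fluctuations and error correction.}---The fluctuations that survive a channel $\N$ are measured by
\begin{equation}
\Delta_k(\rho,\N)=\big\|\N^{\otimes k}(\chi^{(k)})-\N(\rho)^{\otimes k}\big\|_1 .
\end{equation}
This governs all experiments on $k$ noisy copies of an unknown instance $\psi$, including joint measurements. We compare it to the optimal entanglement fidelity of recovery~\cite{schumacher},
\begin{equation}
f(\rho,\N)=\max_{\mathcal R}\ \bra\Psi(\mathcal R\N\otimes\mathrm{id})(\Psi)\ket\Psi ,
\end{equation}
where $\Psi$ purifies $\rho$ and $\mathcal R$ ranges over all channels back to the input space.

\begin{theorem}\label{thm:qec}
For every finite-dimensional state $\rho$, channel $\N$, and $k\geq2$,
\begin{equation}
\big(f-\|\rho\|\big)_+^2\ \le\ \Delta_k\ \le\ 2k(k-1)\sqrt f ,
\end{equation}
where $x_+=\max(x,0)$. The lower bound holds for every ensemble of pure states with mean $\rho$.
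\end{theorem}

Thus, if $\|\rho\|\to0$ and $k\geq2$ is fixed, then $\Delta_k\to0$ if and only if $f\to0$. Extensive entropy alone does not cause a collapse. If $\rho$ is the maximally mixed state of a positive-rate code that corrects $\N$, then $\Delta_2\geq1-o(1)$. The upper bound follows from an exact recursion for the Scrooge moments, which detaches one copy at a time at a cost of order $k\sqrt f$. All proofs are in the Supplementary Material (SM).

\emph{Thermal backgrounds.}---We now ask whether a thermal state can act as such a code.

\begin{definition}\label{def:gibbs}
A local Gibbs state is a state $\rho\propto e^{-\beta H}$ with $0\le\beta<\infty$ and $H=\sum_Xh_X$, where each $h_X$ acts on a set $X$ of at most $\ell$ sites and $\sum_{X\ni v}\|h_X\|\le J$ for every site $v$. We set
\begin{equation}
b=\max(1,2\ell J\beta),\qquad \kappa=e^{-9b}.
\end{equation}
\end{definition}
\noindent No lattice, commutativity, or decay of correlations is assumed.

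\begin{theorem}\label{thm:thermal}
Let $\rho$ be a local Gibbs state and $B$ any set of sites.

(a) For every $\gamma\in[0,1]$,
\begin{equation}
f(\rho,\D^B_\gamma)\le\exp\!\Big(-\tfrac18|B|\min(\gamma,e^{-64b})\Big).
\end{equation}

(b) For every POVM on the complement of $B$,
\begin{equation}
\sum_yp_y\|\rho_y^B\|\le e^{-\kappa|B|}.
\end{equation}
\end{theorem}

The mechanism is a competition between entropy and energy. Noise of small strength $p$ gives any pure state an entropy of order $p\log(1/p)$ per site~\cite{king}. It changes the energy by only $\mathcal O(p)$ per site, so it can raise the entropy of a Gibbs state by only $\mathcal O(\beta p)$ per site. For $\log(1/p)\gg b$, the system has too little room to record which errors occurred. This is the entropy balance familiar from error correction~\cite{sn}. To get exponentially small bounds, we run it with R\'enyi entropies of order $1+\mathcal O(1/b)$. These involve only short imaginary times, over which local operators stay bounded at every temperature.

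By part (b) and Markov's inequality, the post-measurement min-entropy is at least $\kappa|B|/2$ except with probability $e^{-\kappa|B|/2}$. Part (b) also has a consequence for the thermofield double state. Every pure-state decomposition of its marginal on $B$ and the reference arises from a measurement on $A$~\cite{hjw}. Hence every region $B$, of any shape, has entanglement of formation at least $\kappa|B|$ with the reference.

Part (a) concerns recovery of the \emph{whole} purification. It leaves room for protected logical subsystems. It also complements Ref.~\cite{venk}, which shows, under an entropy-concentration assumption, that codes spanned by Scrooge-random states correct extensive erasures when their rate is below the min-entropy density. In the SM we extend Theorem~\ref{thm:thermal} to energy windows and charge sectors of Gibbs weight $w$, at the cost of a factor $w^{-2}$.

\emph{Output distributions and conditional correlations.}---Theorems~\ref{thm:qec} and~\ref{thm:thermal}(a) cover an observer who does not know $\psi$. In benchmarking $\psi$ is known, and one asks whether its output distribution $p^\psi$ differs from $p^\rho$. This is controlled by Theorem~\ref{thm:thermal}(b).

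\begin{corollary}\label{cor:main}
Let $\rho$ be a local Gibbs state and $\psi\sim\Sc_\rho$.

(i) For every $B$, $\gamma$ and $k\ge2$,
\begin{equation}
\Delta_k(\rho,\D_\gamma^B)\le2k^2\exp\!\Big(-\tfrac1{16}|B|\min(\gamma,e^{-64b})\Big).
\end{equation}

(ii) For any fixed POVM on the whole system, performed after $\D_\gamma^B$, the output distributions obey
\begin{equation}
\E_\psi\|\tilde p^\psi-\tilde p^\rho\|_1\le2e^{-\kappa\gamma|B|/3}.
\end{equation}

(iii) For a noiseless measurement in any product basis and any tripartition $ABC$ of the sites, the conditional mutual information (CMI) of the outcomes obeys
\begin{equation}
\Big|\E_\psi I(X_A{:}X_C|X_B)_{p^\psi}-I(X_A{:}X_C|X_B)_{p^\rho}-(1-\gamma_{\rm E})\Big|\le e^{-\kappa|A|}+e^{-\kappa|C|},
\end{equation}
where $\gamma_{\rm E}$ is Euler's constant, so that $1-\gamma_{\rm E}$ nats is about $0.61$ bits.
\end{corollary}

At any fixed positive temperature, tracing out $\mathcal O(\log n)$ sites therefore hides the fluctuations from polynomially many copies. By the triangle inequality, (i) also holds for Scrooge $k$-designs with additive error $\varepsilon$, after adding $\varepsilon$.

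The two observers see different decay rates per site at low temperature. For an unknown instance the rate is of order $\min(\gamma,e^{-\Theta(\beta)})$, which for weak noise does not depend on temperature. For a known instance it is $\gamma e^{-\Theta(\beta)}$. In the SM we show that a paramagnet attains both forms, so only the constants can be improved.

\emph{Rare outcomes and relative error.}---Reference~\cite{ms} also proposes a stronger collapse, in which \emph{every} marginal probability $p^\psi_A(x_A)$ concentrates in relative error. This is where the worst case in $S^*_\infty(B)$ is needed. Our argument reaches the worst case whenever local operators stay bounded up to imaginary time $\beta/2$.

\begin{proposition}\label{prop:worst}
If $\rho$ has full rank and $\|\rho^{-1/2}W\rho^{1/2}\|\le K$ for all single-site unitaries $W$, then $S^*_\infty(B)\ge|B|/(e^2K^4)$ for every $B$.
\end{proposition}

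For local Gibbs states, $K$ is independent of $n$ if $\ell J\beta<1$, if the terms of $H$ commute, or if $H$ is a finite-range chain~\cite{araki,pgph}. In these cases the expectation of Ref.~\cite{ms} for $S^*_\infty$ is correct. It does not extend to all two-dimensional systems.

\begin{theorem}\label{thm:counter}
For every $n=4^j$ with $j\geq1$, there is a Hamiltonian on the $2^j\times2^j$ square lattice, with three qubits per site, that has the following properties. It has one term of norm at most $5$ for each site, acting on that site and its nearest neighbors. Fix $\beta\ge125$, let $\rho$ be the Gibbs state, and let $A$ be any set of at least $2+124n/\beta$ sites, with complement $B$.

(a) $S^*_\infty(B)\le\log(74\beta n)$.

(b) Suppose $A$ contains the corner site $(0,0)$. Then the all-zero outcome on $A$ leaves $B$ in the all-zero state with fidelity at least $1-e^{-n}$. For every fixed $k$, as $n\to\infty$,
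\begin{equation}
\E_{\psi\sim\Sc_\rho}\big[p_A^\psi(0)/p_A^\rho(0)\big]^k\to k! .
\end{equation}

(c) Suppose every site is depolarized with strength $\gamma\le e^{-125}$. For all large $n$, the ratio $\tilde p^\psi(0)/\tilde p^\rho(0)$ for the all-zero outcome on the whole lattice has variance at least $1/(150\beta n)$.
\end{theorem}

At low enough temperature, one can thus trace out $99\%$ of the sites and keep the full Porter-Thomas fluctuations of one marginal probability. This happens even though $\rho$ has extensive min-entropy. There is no conflict with the theorems of Ref.~\cite{ms}, whose error terms are simply not small here. Nor is there one with Theorem~\ref{thm:thermal}(b), which shows that the outcome in (b) is exponentially unlikely in $|B|$. We have not optimized any constants.

The construction starts from Bouch's discovery~\cite{bouch} that a tree in the square lattice can be grown in $n!/C^n$ different orders, so that an operator can spread over arbitrarily many sites in finite imaginary time (see also Refs.~\cite{ad,pett} for related work). We use this to run a global test within imaginary time $\beta$. A signal travels down and up a spanning tree, as in the echo algorithms of distributed computing~\cite{chang}. The system can reach low energy only if the signal meets no defect anywhere. A single defect then suppresses the thermal weight of the outcome exponentially in $n$.

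\emph{Outlook.}---We have characterized the fragility of Scrooge-random states in additive error, and established it for all local Gibbs states. Several questions remain. Our two-dimensional model is engineered and not translation invariant. Does $S^*_\infty$ lose its extensivity at a finite temperature in any familiar model? Proposition~\ref{prop:worst} gives relative-error collapse for observables that factorize over copies. When is the quantity $\hat S_\infty$ of Ref.~\cite{ms}, which governs entangled observables, extensive? Finally, the diagonal ensemble of a quench need not be comparable to a Gibbs state. By Theorem~\ref{thm:qec}, its Scrooge fluctuations survive noise if it forms an approximate code. Can natural dynamics produce such a state?

\begin{thebibliography}{99}
\bibitem{jrw} R. Jozsa, D. Robb, and W. K. Wootters, Phys. Rev. A \textbf{49}, 668 (1994).
\bibitem{gltz} S. Goldstein, J. L. Lebowitz, R. Tumulka, and N. Zangh\`i, J. Stat. Phys. \textbf{125}, 1193 (2006).
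\bibitem{mark} D. K. Mark \emph{et al.}, Phys. Rev. X \textbf{14}, 041051 (2024).
\bibitem{mok} W.-K. Mok, T. Haug, W. W. Ho, and J. Preskill, Nature is stingy: Universality of Scrooge ensembles in quantum many-body systems, arXiv:2601.00266.
\bibitem{bench} D. K. Mark, J. Choi, A. L. Shaw, M. Endres, and S. Choi, Phys. Rev. Lett. \textbf{131}, 110601 (2023).
\bibitem{ms} M. McGinley and T. Schuster, The Scrooge ensemble in many-body quantum systems, arXiv:2511.17172.
\bibitem{ttv} S. Teufel, R. Tumulka, and C. Vogel, Canonical typicality for other ensembles than micro-canonical, Ann. Henri Poincar\'e \textbf{26} (2025).
\bibitem{pc} S. Pilatowsky-Cameo and S. Choi, Quantum thermalization must occur in translation-invariant systems at high temperature, arXiv:2409.07516.
\bibitem{dmns} W. De Roeck, C. Maes, K. Neto\v{c}n\'y, and M. Sch\"utz, Locality and nonlocality of classical restrictions of quantum spin systems with applications to quantum large deviations and entanglement, arXiv:1312.4782.
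\bibitem{schumacher} B. Schumacher, Phys. Rev. A \textbf{54}, 2614 (1996).
\bibitem{king} C. King, The capacity of the quantum depolarizing channel, IEEE Trans. Inf. Theory \textbf{49}, 221 (2003).
\bibitem{sn} B. Schumacher and M. A. Nielsen, Phys. Rev. A \textbf{54}, 2629 (1996).
\bibitem{hjw} L. P. Hughston, R. Jozsa, and W. K. Wootters, Phys. Lett. A \textbf{183}, 14 (1993).
\bibitem{venk} A. Venkatesh, R. R. Allen, S. Pilatowsky-Cameo, B. Ye, and S. Choi, Quantum thermalization achieves optimal approximate quantum error correction, arXiv:2609.04121.
\bibitem{araki} H. Araki, Commun. Math. Phys. \textbf{14}, 120 (1969).
\bibitem{pgph} D. P\'erez-Garc\'ia and A. P\'erez-Hern\'andez, Locality estimates for complex time evolution in 1D, Commun. Math. Phys. \textbf{399}, 929 (2023).
\bibitem{bouch} G. Bouch, Complex-time singularity and locality estimates for quantum lattice systems, J. Math. Phys. \textbf{56}, 123303 (2015).
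\bibitem{ad} A. Avdoshkin and A. Dymarsky, Phys. Rev. Research \textbf{2}, 043234 (2020).
\bibitem{pett} L. Pettinari, A finite-range, translation-invariant counterexample to weak Gibbsianity, arXiv:2610.41871.
\bibitem{chang} E. J. H. Chang, IEEE Trans. Softw. Eng. \textbf{SE-8}, 391 (1982).
\bibitem{bo} C. B\'eny and O. Oreshkov, Phys. Rev. Lett. \textbf{104}, 120501 (2010).
\bibitem{akl} I. Arad, T. Kuwahara, and Z. Landau, J. Stat. Mech. (2016) 033301.
\bibitem{beigi} S. Beigi, Improved quantum hypercontractivity inequality for the qubit depolarizing channel, J. Math. Phys. \textbf{62}, 122201 (2021).
\bibitem{ansv} K. M. R. Audenaert, M. Nussbaum, A. Szko{\l}a, and F. Verstraete, Commun. Math. Phys. \textbf{279}, 251 (2008).
\bibitem{petz} D. Petz, Rep. Math. Phys. \textbf{23}, 57 (1986).
\bibitem{knuth} D. E. Knuth, \emph{The Art of Computer Programming}, Vol.~3, Sec.~5.1.4, Exercise 20.
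\end{thebibliography}

\newpage
\setcounter{secnumdepth}{2}
{\centering\large\bfseries Supplementary Material: The Scrooge ensemble under noise at any positive temperature\par}

\section{Noisy moments of the Scrooge ensemble}

In this section, we derive an exact recursion for the Scrooge moments, recall the dual form of the recovery fidelity, and combine the two to prove Theorem~\ref{thm:qec}.

\subsection{An exact recursion for the moments}

Let $\ket g$ be the Gaussian vector with covariance $\rho$. Write $s=\braket{g|g}$ and $\phi=\proj g/s$. By the definition of the ensemble,
\begin{equation}\label{eq:gauss}
\E_{\psi\sim\Sc_\rho}h(\psi)=\E_g[s\,h(\phi)] .
\end{equation}
Let $\sw_{ij}$ swap copies $i$ and $j$.

\begin{lemma}\label{lem:rec}
For every $\rho$ and $k\geq2$,
\begin{equation}\label{eq:rec}
\chi^{(k)}=\E_g\Big[\big(\rho\otimes\phi^{\otimes(k-1)}\big)\Big(I+\sum_{j=2}^k\sw_{1j}\Big)\Big]-(k-1)\E_g\big[\rho\phi\otimes\phi^{\otimes(k-1)}\big].
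\end{equation}
\end{lemma}

\begin{proof}
We have $\chi^{(k)}=\E_g[\proj g\otimes\phi^{\otimes(k-1)}]$. Gaussian integration by parts states that $\E[g_ih]=\sum_l\rho_{il}\E[\partial h/\partial\bar g_l]$. We apply it to $h=\bra g\otimes\phi^{\otimes(k-1)}$. This function is smooth away from the origin and homogeneous of degree one, hence Lipschitz. The result is
\begin{equation}
\chi^{(k)}=\rho\otimes\E_g\phi^{\otimes(k-1)}+\sum_l\E_g\Big[\rho\ket l\!\bra g\otimes\frac{\partial\,\phi^{\otimes(k-1)}}{\partial\bar g_l}\Big].
\end{equation}
Since $\partial\phi/\partial\bar g_l=(\ket g\!\bra l-g_l\phi)/s$,
\begin{equation}
\sum_l\rho\ket l\!\bra g\otimes\frac{\partial\phi}{\partial\bar g_l}=(\rho\otimes\phi)\sw_{12}-\rho\phi\otimes\phi .
\end{equation}
The product rule gives Eq.~\eqref{eq:rec}.
\end{proof}

\subsection{Two forms of the recovery fidelity}

If $\mathcal R\N$ has Kraus operators $L_i$, its entanglement fidelity is $\sum_i|\tr\rho L_i|^2$. The recovery that always outputs a top eigenvector of $\rho$ achieves $\|\rho\|^2$, so
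\begin{equation}\label{eq:trivial}
\|\rho\|\le\sqrt f .
\end{equation}

Let $R$ be the reference system of $\Psi$. Let $U$ be a Stinespring isometry of $\N$, with output $Q$ and environment $E$, and set $\ket\Phi^{QER}=U\ket\Psi$. With $F(\omega,\tau)=\|\sqrt\omega\sqrt\tau\|_1^2$, we have the standard dual form~\cite{bo}
\begin{equation}\label{eq:dual}
f=\max_\sigma F\big(\Phi^{ER},\sigma^E\otimes\Phi^R\big),
\end{equation}
where $\sigma$ ranges over states. To see this, dilate $\mathcal R$ to an isometry $U'$ on $Q$. Its entanglement fidelity is the maximum of $|(\bra\Psi\otimes\bra\zeta)U'\ket\Phi|^2$ over pure states $\zeta$ of the two environments. Maximizing over $U'$ first, by Uhlmann's theorem, gives Eq.~\eqref{eq:dual} with $\sigma=\zeta^E$.

\subsection{Proof of Theorem~\ref{thm:qec}: Fluctuations and error correction}

\emph{Upper bound.}---We first show that, for every pure state $\phi$,
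\begin{equation}\label{eq:swap}
\big\|\N^{\otimes2}[(\rho\otimes\phi)\sw_{12}]\big\|_1\le\sqrt f .
\end{equation}
Let $\ket\Xi=\ket\Phi^{Q_1E_1R}\otimes(U\ket\phi)^{Q_2E_2}$ and $\ket{\Xi'}=\sw_{E_1E_2}\ket\Xi$. The isometry $U\otimes U$ turns $\sw_{12}$ into $\sw_{E_1E_2}\sw_{Q_1Q_2}$, so
\begin{equation}
\N^{\otimes2}[(\rho\otimes\phi)\sw_{12}]=\tr_{E_1E_2R}\big[\ket\Xi\!\bra{\Xi'}\big]\,\sw_{Q_1Q_2}.
\end{equation}
By Uhlmann's theorem, the squared trace norm of this operator is the fidelity between the marginals of $\Xi$ and $\Xi'$ on $E_1E_2R$. Discarding $E_2$ can only increase the fidelity. It leaves $\Phi^{ER}$ and $\sigma^E\otimes\Phi^R$, with $\sigma=\tr_Q[U\phi U^\dagger]$. Equation~\eqref{eq:dual} now gives Eq.~\eqref{eq:swap}.

Put $\omega=\E_g\phi^{\otimes(k-1)}$. Channels contract the trace norm of arbitrary operators, and $\|\rho\phi\|_1\le\|\rho\|$. Hence Lemma~\ref{lem:rec} and Eq.~\eqref{eq:swap} imply
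\begin{equation}
\big\|\N^{\otimes k}(\chi^{(k)}-\rho\otimes\omega)\big\|_1\le(k-1)\big(\sqrt f+\|\rho\|\big).
\end{equation}
Next, trace out the first copy in Eq.~\eqref{eq:rec}. Since $\tr_1[(\rho\otimes\phi)\sw_{12}]=\phi\rho$, we get $\|\chi^{(k-1)}-\omega\|_1\le2(k-1)\|\rho\|$. Together with Eq.~\eqref{eq:trivial}, these bounds give
\begin{equation}
\Delta_k\le\big\|\N^{\otimes k}(\chi^{(k)}-\rho\otimes\chi^{(k-1)})\big\|_1+\Delta_{k-1}\le4(k-1)\sqrt f+\Delta_{k-1}.
\end{equation}
Summing from $\Delta_1=0$ proves the upper bound.

\emph{Lower bound.}---Take any ensemble with $\E\psi=\rho$. Let $\mathcal M=\mathcal R\N$ for an optimal recovery $\mathcal R$. Keep two copies, apply $\mathcal R$ to each, and measure the swap. This gives
\begin{equation}
\Delta_k\ge\E\tr[\mathcal M(\psi)^2]-\tr[\mathcal M(\rho)^2]=\E\|\mathcal M(\psi)-\mathcal M(\rho)\|_2^2\ge\Big(\E\bra\psi\mathcal M(\psi)-\mathcal M(\rho)\ket\psi\Big)^2 .
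\end{equation}
By convexity, $\E\bra\psi\mathcal M(\psi)\ket\psi=\sum_i\E|\tr\psi L_i|^2\ge f$. Also, $\E\bra\psi\mathcal M(\rho)\ket\psi=\tr[\rho\mathcal M(\rho)]\le\|\rho\|$. \qed

\section{Thermal backgrounds}

In this section, we prove Theorem~\ref{thm:thermal} and Proposition~\ref{prop:worst}. Both compare the effect of weak depolarizing noise on a Gibbs state with its effect on a pure state. A similar comparison between entropy and entropy production appears in the improved logarithmic Sobolev inequality of Ref.~\cite{beigi}.

\subsection{Two estimates for depolarizing noise}

Write $m=|B|$ and $\D_p=\D_p^B$. We have $\D_p(X)=\E_W WXW^\dagger$, where $W=\bigotimes_{v\in B}W_v$ has independent factors. Each $W_v$ is the identity with probability $1-p$, and otherwise a uniformly random generalized Pauli operator. Let $|W|$ be the number of non-identity factors. The channel $\D_p$ is self-adjoint, and $\D_p\D_{p'}=\D_{p+p'-pp'}$.

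\begin{lemma}\label{lem:cost}
For a local Gibbs state, $0\le t\le1/(2b)$ and $0\le p\le1$,
\begin{equation}
\tr\big[\rho^{1+t}\D_p(\rho^{-t})\big]\le e^{2btpm}.
\end{equation}
\end{lemma}

\begin{proof}
We use a standard commutator estimate (see, e.g., Ref.~\cite{akl}). Let $O$ act on one site. A nested commutator of $O$ with $i$ terms of $H$ acts on at most $(i+1)\ell$ sites. The terms of $H$ that meet these sites have total norm at most $(i+1)\ell J$. By induction, $\|\mathrm{ad}_H^i(O)\|\le(2\ell J)^i\,i!\,\|O\|$. Therefore, for real $\tau$ with $2\ell J|\tau|<1$,
\begin{equation}\label{eq:imag}
\|e^{\tau H}Oe^{-\tau H}\|\le\frac{\|O\|}{1-2\ell J|\tau|}.
\end{equation}
In particular $\|\rho^tW_v\rho^{-t}\|\le(1-bt)^{-1}\le1+2bt$. Conjugation respects products, so
\begin{equation}
\tr[\rho^{1+t}W\rho^{-t}W^\dagger]\le\|\rho^tW\rho^{-t}\|\le(1+2bt)^{|W|}.
\end{equation}
The average over $W$ is at most $(1+2btp)^m$.
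\end{proof}

\begin{lemma}\label{lem:king}
For every pure state $\psi$ on $B$, $0<p\le1$ and $0<t<1$,
\begin{equation}
S(\D_p(\psi))\ge\frac{pm}2\log\frac1p,\qquad
\|\D_p(\psi)\|_{1/(1-t)}\le\exp\Big(-\frac{pm}2(1-t)(1-p^t)\Big),
\end{equation}
where $S$ is the von Neumann entropy.
\end{lemma}

\begin{proof}
King's theorem~\cite{king} states that product inputs maximize the output $\alpha$-norm of a product of depolarizing channels for every $\alpha\geq1$, and minimize its output entropy. On one site the output has eigenvalue $1-u$ once and $p/q$ with multiplicity $q-1$, where $u=p(1-1/q)\ge p/2$. Its entropy is at least $u\log(q/p)$. For $\alpha=1/(1-t)$ we have $\alpha-1\ge t$, so the sum of the $\alpha$th powers of the eigenvalues is at most $1-u+up^t\le e^{-u(1-p^t)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thermal}(a): Failure of recovery}

Assume $\gamma>0$. Set $p=\min(\gamma,e^{-64b})$ and $t=1/(32b)$. The channel $\D_\gamma$ is $\D_p$ followed by another channel, so it suffices to bound $f$ for $\N=\D_p$. Choose the isometry $U$ to act on $B$ only, and let $\sigma$ attain the maximum in Eq.~\eqref{eq:dual}.

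For states $\omega,\tau$ and $0<\theta<1$, one has $F(\omega,\tau)\le\tr[\omega^{1-\theta}\tau^\theta]$~\cite{ansv}. This is H\"older's inequality with exponents $2/\theta$, $2$, $2/(1-\theta)$, applied to $\omega^{\theta/2}\cdot\omega^{(1-\theta)/2}\tau^{\theta/2}\cdot\tau^{(1-\theta)/2}$. We take $\theta=t/2$. Since $\Phi$ is pure, $(\Phi^{ER})^{-\theta}\ket\Phi=(\Phi^Q)^{-\theta}\ket\Phi$, with inverses taken on supports. Thus
\begin{align}
f&\le\bra\Phi(\Phi^Q)^{-\theta}\otimes(\sigma^E)^\theta\otimes(\Phi^R)^\theta\ket\Phi\nonumber\\
&\le\bra\Phi(\Phi^Q)^{-t}\otimes(\Phi^R)^t\ket\Phi^{1/2}\ \big(\tr[\Phi^E\sigma^t]\big)^{1/2},\label{eq:cs}
\end{align}
by the Cauchy-Schwarz inequality.

For the first factor, $\Phi^Q=\D_p(\rho)$. Acting on $\ket\Psi$ with $(\Phi^R)^{t/2}$ is the same as acting with $\rho^{t/2}$ on the system. Moreover, $\D_p(\rho)^{-t}\preceq\D_p(\rho^{-t})$, because $x^{-t}$ is operator convex. Hence
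\begin{equation}
\bra\Phi(\Phi^Q)^{-t}\otimes(\Phi^R)^t\ket\Phi=\tr\big[\D_p(\rho)^{-t}\,\D_p(\rho^{1+t})\big]\le\tr\big[\rho^{1+t}\D_{2p-p^2}(\rho^{-t})\big]\le e^{4btpm},
\end{equation}
by Lemma~\ref{lem:cost}.

For the second factor, H\"older's inequality gives $\tr[\Phi^E\sigma^t]\le\|\Phi^E\|_{1/(1-t)}$. The state $\Phi^E$ is a mixture of the environment states produced by pure inputs $\psi$ on $B$. Each of these has the same nonzero spectrum as $\D_p(\psi)$. By the triangle inequality, the norm bound of Lemma~\ref{lem:king} therefore holds for $\Phi^E$.

Inserting both bounds in Eq.~\eqref{eq:cs}, and using $t\le1/32$ and $p^t\le e^{-2}$, we find
\begin{equation}
\log f\le pm\Big[\frac1{16}-\frac14\cdot\frac{31}{32}\,(1-e^{-2})\Big]\le-\frac{pm}8 .
\end{equation}
This proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:thermal}(b): Entropy after a measurement}

Set $t=1/(2b)$ and $p=e^{-8b}$, and abbreviate $\rho_y=\rho_y^B$. These states have full rank whenever $M_y\neq0$. The quantity $\tr[\omega^{1+t}\tau^{-t}]$ does not increase under channels for $0\le t\le1$~\cite{petz}. Apply this to $\omega=\rho$, $\tau=W\rho W^\dagger$ and the channel $X\mapsto\bigoplus_y\tr_A[M_yX]$. Since $W$ acts only on $B$,
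\begin{equation}
\sum_yp_y\tr[\rho_y^{1+t}W\rho_y^{-t}W^\dagger]\le\tr[\rho^{1+t}W\rho^{-t}W^\dagger].
\end{equation}
Averaging over $W$ and using Lemma~\ref{lem:cost} gives
\begin{equation}\label{eq:dpi}
\sum_yp_y\tr\big[\D_p(\rho_y^{1+t})\,\rho_y^{-t}\big]\le e^{pm}.
\end{equation}
Let $\lambda_y=\|\rho_y\|$ have eigenvector $\psi_y$, and put $\tau_y=\D_p(\psi_y)$. Then $\D_p(\rho_y^{1+t})\succeq\lambda_y^{1+t}\tau_y$. Jensen's inequality, positivity of the relative entropy, and Lemma~\ref{lem:king} give, in turn,
\begin{equation}
\tr[\tau_y\rho_y^{-t}]\ge e^{-t\tr[\tau_y\log\rho_y]}\ge e^{tS(\tau_y)}\ge e^{2pm}.
\end{equation}
Equation~\eqref{eq:dpi} thus implies $\sum_yp_y\lambda_y^{1+t}\le e^{-pm}$. By Jensen's inequality again, $\sum_yp_y\lambda_y\le e^{-pm/(1+t)}$. Finally, $p/(1+t)\ge\frac23e^{-8b}\ge\kappa$. \qed

Taking $B$ to be the whole system shows in particular that $\|\rho\|\le e^{-\kappa n}$.

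\subsection{Energy windows and charge sectors}

Let $\rho'$ be a state that commutes with a local Gibbs state $\rho$ and satisfies $w\rho'\preceq\rho$ for some $0<w\le1$. An example is $\rho'=\Pi\rho/w$, where $\Pi$ is a projector commuting with $H$ and $w=\tr\Pi\rho$.

Theorem~\ref{thm:thermal}(b) holds for $\rho'$ with an extra factor $w^{-1}$, because $w\tr_A[M_y\rho']\preceq\tr_A[M_y\rho]$. Part (a) holds with an extra factor $w^{-2}$. Indeed, let $G=w\rho^{-1}\rho'$, so that $0\preceq G\preceq I$. Follow an optimal recovery for $\rho'$ by the channel with Kraus operators $G$ and $\sqrt{I-G^2}$. This shows that $f(\rho,\N)\ge\sum_i|\tr\rho GL_i|^2=w^2f(\rho',\N)$.

\subsection{Proof of Proposition~\ref{prop:worst}: Worst-case outcomes}

Note that $K\geq1$. The hypothesis gives $\|\rho^{-1/2}W\rho^{1/2}\|\le K^{|W|}$, that is, $W\rho W^\dagger\preceq K^{2|W|}\rho$. Conditioning on an outcome $y$ preserves this order. With the notation above, we obtain $\lambda_yW\psi_yW^\dagger\preceq K^{2|W|}\rho_y$. Therefore
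\begin{equation}
-\tr[W\psi_yW^\dagger\log\rho_y]\le\log\tr[W\psi_yW^\dagger\rho_y^{-1}]\le2|W|\log K-\log\lambda_y .
\end{equation}
The average of the left side over $W$ is at least $S(\D_p(\psi_y))$. By Lemma~\ref{lem:king},
\begin{equation}
-\log\lambda_y\ge pm\Big(\frac12\log\frac1p-2\log K\Big).
\end{equation}
Choosing $p=e^{-2}K^{-4}$ completes the proof. \qed

For $\ell J\beta<1$, Eq.~\eqref{eq:imag} allows $K=(1-\ell J\beta)^{-1}$. For commuting terms, only those touching the given site contribute, which allows $K=e^{\beta J}$.

\section{Output distributions}

In this section, we prove Corollary~\ref{cor:main} and show that its decay rates have the best possible form. We use one fact repeatedly. For $M\succeq0$, the variable $\bra gM\ket g$ is distributed as $\sum_i\mu_i\xi_i$, where the $\mu_i$ are the eigenvalues of $\rho^{1/2}M\rho^{1/2}$ and the $\xi_i$ are independent exponential variables of mean one. If $M=M_y\otimes I$ with $M_y$ of rank one, then the nonzero $\mu_i$ are the nonzero eigenvalues of $p_y\rho_y$.

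\subsection{Proof of Corollary~\ref{cor:main}: Collapse and conditional mutual information}

Part (i) combines Theorems~\ref{thm:qec} and~\ref{thm:thermal}(a).

For part (ii), write $\D_\gamma^B=\E_Y\D_1^Y$, where $Y$ contains each site of $B$ independently with probability $\gamma$. A measurement after $\D_1^Y$ is a POVM on the complement of $Y$. Refine it into rank-one elements $M_y$, which can only increase the distance between output distributions. Let $a_y=\bra gM_y\otimes I\ket g$, so that $\sum_ya_y=s$. By Eq.~\eqref{eq:gauss}, the mean distance for the refined POVM is
\begin{equation}
\E_g\sum_y|a_y-sp_y|\le\E_g\Big[\sum_y|a_y-p_y|+|s-1|\Big]\le2\sum_y\E_g|a_y-p_y| .
\end{equation}
The variable $a_y$ has mean $p_y$ and variance $p_y^2\tr\rho_y^2\le p_y^2\|\rho_y\|$. By Theorem~\ref{thm:thermal}(b), the distance is at most $2(\sum_yp_y\|\rho_y\|)^{1/2}\le2e^{-\kappa|Y|/2}$. Averaging over $Y$ and using convexity of the norm gives
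\begin{equation}
\E_\psi\|\tilde p^\psi-\tilde p^\rho\|_1\le2\big(1-\gamma+\gamma e^{-\kappa/2}\big)^{|B|}\le2e^{-\kappa\gamma|B|/3}.
\end{equation}

For part (iii), we follow the Gaussian calculation of Ref.~\cite{ms}, without assuming that $\rho$ factorizes. For a state $\sigma$ with eigenvalues $\mu_i$, define $\varphi(\sigma)=\E[Z\log Z]$ with $Z=\sum_i\mu_i\xi_i$. The inequalities $Z-1\le Z\log Z\le Z(Z-1)$ give
\begin{equation}
0\le\varphi(\sigma)\le\tr\sigma^2\le\|\sigma\| .
\end{equation}
For pure $\sigma$, $\varphi(\sigma)=\int_0^\infty e^{-\xi}\xi\log\xi\,d\xi=1-\gamma_{\rm E}$.

For a set of sites $Y$ with complement $\bar Y$, let $\varphi_Y=\sum_yp_y\varphi(\rho_y^Y)$, where $y$ runs over the outcomes on $\bar Y$. Equation~\eqref{eq:gauss} gives the mean Shannon entropy of these outcomes,
\begin{equation}
\E_\psi H(X_{\bar Y})_{p^\psi}=\E_g\Big[s\log s-\sum_ya_y\log a_y\Big]=\varphi(\rho)+H(X_{\bar Y})_{p^\rho}-\varphi_Y .
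\end{equation}
Insert this in $I(X_A{:}X_C|X_B)=H(X_{AB})+H(X_{BC})-H(X_B)-H(X_{ABC})$. Since $\varphi_\emptyset=1-\gamma_{\rm E}$,
\begin{equation}
\E_\psi I(X_A{:}X_C|X_B)_{p^\psi}-I(X_A{:}X_C|X_B)_{p^\rho}=1-\gamma_{\rm E}+\varphi_{AC}-\varphi_A-\varphi_C .
\end{equation}
Theorem~\ref{thm:thermal}(b) gives $0\le\varphi_Y\le e^{-\kappa|Y|}$, and the claim follows. \qed

\subsection{Optimality of the decay rates}

Consider qubits with $H=\sum_v\proj1_v$ and $\beta\ge2$. Fix $B$ and let $n\to\infty$, so that $\|\rho\|\le\|\rho\|_2\to0$.

Doing nothing recovers from $\D_\gamma^B$ with fidelity at least $(1-\gamma)^{|B|}$. Resetting $B$ to zero achieves $(1+e^{-\beta})^{-2|B|}$. Hence $f\ge\exp[-2|B|\min(\gamma,e^{-\beta})]$, and Theorem~\ref{thm:qec} gives
\begin{equation}
\Delta_2\ge\exp\big[-4|B|\min(\gamma,e^{-\beta})\big]-o(1).
\end{equation}

Next, measure every qubit in the Pauli $X$ basis after the noise. Let $M_x$ be the resulting POVM elements, with the noise included, and let $a_x=\bra gM_x\ket g$ have mean $p_x$. The state $\rho^{1/2}M_x\rho^{1/2}/p_x$ is a product over sites. Its factors outside $B$ are pure. Each factor in $B$ has determinant at most $2\gamma e^{-\beta}$, and so has top eigenvalue at least $1-4\gamma e^{-\beta}$. Apply Jensen's inequality to all the $\xi_i$ except the one for the largest eigenvalue, and use $\E|\xi-1|=2/e$. This gives
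\begin{equation}
\E_\psi\|\tilde p^\psi-\tilde p^\rho\|_1\ge\sum_x\E_g|a_x-p_x|-\E_g|s-1|\ge\frac2e\big(1-4\gamma e^{-\beta}\big)^{|B|}-o(1).
\end{equation}

\section{A thermal state that a rare outcome purifies}

In this section, we prove Theorem~\ref{thm:counter}. We first construct a spanning tree and a Hamiltonian on it. We then bound the diagonal entries of $e^{-\beta H}$ from below and above.

\subsection{A spanning tree that grows quickly}

The following is a spanning-tree version of Bouch's counting result~\cite{bouch}. We include a short proof.

\begin{lemma}\label{lem:tree}
The lattice $\{0,\dots,2^j-1\}^2$ has a spanning tree, rooted at $(0,0)$, whose $n$ sites can be ordered with every parent before its children in at least $n!\,e^{-7n}$ ways.
\end{lemma}

\begin{proof}
Let $\nu(a)$ be the exponent of the largest power of two dividing $a$, with $\nu(0)=j$. The parent of $v=(v_1,v_2)\ne(0,0)$ is $(v_1-1,v_2)$ if $\nu(v_1)\le\nu(v_2)$, and $(v_1,v_2-1)$ otherwise. Call $\max(\nu(v_1),\nu(v_2))$ the level of $v$. A step towards the root fixes a coordinate that attains this maximum, so the level never decreases.

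At level $i<j$, a path makes fewer than $2^i$ vertical steps before $\nu(v_2)\ge i$. If it is still at level $i$, it then makes fewer than $2^{i+1}$ horizontal steps before $\nu(v_1)>i$. So every descendant of a site $v$ of level $i$ reaches $v$ in fewer than $6\cdot2^i$ steps, each going left or down. The number $h_v$ of sites in the subtree of $v$ is therefore at most $36\cdot4^i$. This bound is trivially true for $i=j$.

At most a fraction $2\cdot2^{-i}$ of the sites have level at least $i\geq1$, so the mean level is at most $2$. Thus $\prod_vh_v\le(36\cdot16)^n\le e^{7n}$. By the hook-length formula for rooted trees~\cite{knuth}, the number of orderings is $n!/\prod_vh_v$.
\end{proof}

\subsection{The Hamiltonian}

Each site carries a label in $\{0,\dots,7\}$, and configurations $x$ of labels form the computational basis. An edge of the tree is \emph{good} if its two labels are equal, or if they differ by one and the parent's label is odd. Otherwise it is \emph{bad}. A \emph{move} changes one label by $\pm1$, without wrapping around. It is allowed if all tree edges at that site are good both before and after the change. We define
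\begin{equation}
H=\sum_{\{x,x'\}}\big(\ket x-\ket{x'}\big)\big(\bra x-\bra{x'}\big)+V ,
\end{equation}
where the sum runs over unordered pairs related by an allowed move, and $V$ counts the sites with label at most $4$.

The moves at a site $v$ form a term acting on $v$ and its tree neighbors. For fixed neighboring labels, this term is the Laplacian of a subgraph of a path, so its norm is at most $4$. Adding the contribution of $v$ to $V$ gives norm at most $5$, as stated in the theorem. In particular, $0\preceq H\preceq5n$, and Definition~\ref{def:gibbs} holds with $\ell=5$ and $J=25$.

We write $\mathbf a$ for the configuration with all labels equal to $a$.

\begin{lemma}\label{lem:lower}
For $\beta\ge12$, we have $\bra{\mathbf0}e^{-\beta H}\ket{\mathbf0}\ge Z_0$, where $Z_0=e^{-120n-2\beta}$.
\end{lemma}

\begin{proof}
For even $a$, one can pass from $\mathbf a$ to $\mathbf{a+1}$ by raising the labels in any order with parents before children. For odd $a$, any order with children before parents works. In both cases all edges stay good, and Lemma~\ref{lem:tree} gives at least $n!\,e^{-7n}$ paths of $n$ moves.

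The diagonal entries of $H$ are at most $3n$. Hence $3n-H$ has nonnegative entries, with entry $1$ for every allowed move. Keeping the $n$th order term of $e^{3n-H}$ gives
\begin{equation}
\bra{\mathbf{a+1}}e^{-H}\ket{\mathbf a}\ge e^{-3n}e^{-7n}.
\end{equation}
In the configuration $\mathbf6$, we have $V=0$ and only the root can move, so $\bra{\mathbf6}H\ket{\mathbf6}=2$. All entries of $e^{-\tau H}$ are nonnegative for $\tau\ge0$. Using Jensen's inequality for the middle part of the evolution, we conclude that
\begin{equation}
\bra{\mathbf0}e^{-\beta H}\ket{\mathbf0}\ge\bra{\mathbf6}e^{-6H}\ket{\mathbf0}^2\,\bra{\mathbf6}e^{-(\beta-12)H}\ket{\mathbf6}\ge e^{-120n-2\beta}. \qedhere
\end{equation}
\end{proof}

Let $H'=H-\proj\eta$ be obtained by deleting a single move, namely the one that raises the root from $2$ to $3$ in the configuration $\mathbf2$, together with its reverse. Here $\ket\eta$ is the difference of the two basis vectors involved. Again $0\preceq H'\preceq5n$. Let $n_0(x)$ be the number of zero labels in $x$.

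\begin{lemma}\label{lem:upper}
For every configuration $x$, we have $\bra xe^{-\beta H'}\ket x\le e^{-\beta n_0(x)}$.
\end{lemma}

\begin{proof}
The operator $H'$ is block diagonal, with one block for each class of configurations connected by its moves. Also $H'\succeq V$. It therefore suffices to show that a site $v$ with $x_v=0$ has label at most $4$ throughout the class of $x$.

Moves never create or remove a bad edge, and the endpoints of a bad edge are frozen. Deleting the bad edges cuts the tree into fixed subtrees, which we call clusters. The top of a cluster is its site nearest to the root. If the top has an even label, all labels in the cluster equal it. If the top has an odd label $a$, all labels in the cluster lie in $\{a-1,a,a+1\}$. In either case, every label in a cluster is within one of the top label.

Suppose $x$ has a bad edge. Then every cluster contains a frozen site. In the cluster of $v$, the top label in $x$ is at most $1$, so the frozen site has label at most $2$. Throughout the class, the top label is then at most $3$, and the label of $v$ is at most $4$.

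Suppose $x$ has no bad edge. Then the whole tree is one cluster, and the root label in $x$ is at most $1$. The only configuration with no bad edge and root label $2$ is $\mathbf2$. Since the move that raises its root has been deleted, the root label never exceeds $2$. Neither does any other label.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}: Failure of the worst-case entropy bound}

The two lemmas show that, on configurations with many zeros, almost all of the thermal weight passes through one move. We now turn this bottleneck into a bound on the rank.

\begin{lemma}\label{lem:rank}
Let $\beta\geq12$. Let $M$ be diagonal, with entries $0\le M_x\le1$ and $M_{\mathbf0}=1$, and suppose that
\begin{equation}\label{eq:cond}
\sum_xM_xe^{-\beta n_0(x)}\le Z_0/4 .
\end{equation}
Then the state $\rho_M=M^{1/2}\rho M^{1/2}/\tr[M\rho]$ satisfies $\|\rho_M\|\ge1/(74\beta n)$ and $\tr\rho_M^2\ge1/(148\beta n)$.
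\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $u\mapsto e^{-\beta u}$ at zero, of degree $r=\lfloor37\beta n\rfloor$. Since $5e^2<37$, its error on $[0,5n]$ is at most
\begin{equation}
\frac{(5\beta n)^{r+1}}{(r+1)!}\le\Big(\frac{5e\beta n}{r+1}\Big)^{r+1}\le e^{-37\beta n}.
\end{equation}
We have $H^i-H'^{\,i}=\sum_{a=0}^{i-1}H^a\proj\eta H'^{\,i-1-a}$. So the range of $P(H)-P(H')$ lies in the span of the vectors $H^a\ket\eta$ with $0\le a<r$.

Put $T=M^{1/2}e^{-\beta H}M^{1/2}$ and $T'=M^{1/2}[P(H)-P(H')]M^{1/2}$. Then $T'$ has rank at most $r$. By Lemma~\ref{lem:upper}, Eq.~\eqref{eq:cond} and Lemma~\ref{lem:lower},
\begin{equation}
\|T-T'\|_1\le\tr[Me^{-\beta H'}]+2\cdot8^ne^{-37\beta n}\le\frac{Z_0}4+\frac{Z_0}4\le\frac{\tr T}2 .
\end{equation}
Let $\Pi$ project onto the range of $T'$. Then $\tr[(I-\Pi)T]=\tr[(I-\Pi)(T-T')]\le\frac12\tr T$. Thus $\rho_M=T/\tr T$ has weight at least $1/2$ on a subspace of dimension at most $r$. This gives $\|\rho_M\|\ge1/(2r)$ and $\tr\rho_M^2\ge1/(4r)$.
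\end{proof}

We also use Theorem~1 of Ref.~\cite{ms}. It states that, for $k\le\frac12\|\rho\|^{-1/3}$, the moment $\chi^{(k)}$ equals $\rho^{\otimes k}\sum_{\pi\in S_k}\pi$ up to relative error $\mathcal O(k^2\|\rho\|^{1/2})$ in the semidefinite order. Since $\|\rho\|\le e^{-\kappa n}$, for fixed $k$ and $\beta$ this gives
\begin{equation}\label{eq:cycles}
\E_{\psi\sim\Sc_\rho}\Big[\frac{\tr M\psi}{\tr M\rho}\Big]^k=\big(1+\mathcal O(e^{-\kappa n/2})\big)\sum_{\pi\in S_k}\ \prod_{\text{cycles }c\text{ of }\pi}\tr\rho_M^{|c|},
\end{equation}
uniformly in $M$.

\emph{Part (a).}---Take $M=\proj{0}_A\otimes I_B$. Then $\rho_M=\proj0_A\otimes\rho_0^B$, where $\rho_0^B$ is the state left by the all-zero outcome. Since $\beta|A|\ge2\beta+124n$ and $n\ge4$,
\begin{equation}\label{eq:sumA}
\sum_xM_xe^{-\beta n_0(x)}\le8^ne^{-\beta|A|}\le e^{-n}Z_0\le Z_0/4 .
\end{equation}
Lemma~\ref{lem:rank} gives $S^*_\infty(B)\le-\log\|\rho_0^B\|\le\log(74\beta n)$.

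\emph{Part (b).}---Now the root lies in $A$. Every $x\ne\mathbf0$ that vanishes on $A$ has root label $0$, and so has a bad edge. The deleted move involves only configurations without bad edges. Hence $H$ and $H'$ agree on the block of $x$, and Lemma~\ref{lem:upper} bounds $\bra xe^{-\beta H}\ket x$. By Eq.~\eqref{eq:sumA}, the total weight of these configurations is at most $e^{-n}Z_0$. The weight of $\mathbf0$ is at least $Z_0$, so $\bra0\rho_0^B\ket0\ge1-e^{-n}$. Every trace in Eq.~\eqref{eq:cycles} then tends to one, and the $k$th moment tends to $k!$.

\emph{Part (c).}---With noise on every site, the POVM element of the all-zero outcome is proportional to the diagonal operator with entries $M_x=\delta^{\,n-n_0(x)}$, where $\delta=\gamma/(8-7\gamma)\le\gamma/7$. For $n\ge\beta$,
\begin{equation}
\sum_xM_xe^{-\beta n_0(x)}=(e^{-\beta}+7\delta)^n\le e^{-124n}\le Z_0/4 .
\end{equation}
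The ratio $\tilde p^\psi(0)/\tilde p^\rho(0)$ has mean one. By Eq.~\eqref{eq:cycles} with $k=2$ and Lemma~\ref{lem:rank}, its variance is at least $1/(148\beta n)-\mathcal O(e^{-\kappa n/2})$. This exceeds $1/(150\beta n)$ for large $n$. \qed

\end{document}
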